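# Physical Statistics via Noise-Reuse in Smooth Unrolled Graphs with Any Number of Unstable Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Reuse Evolution Strategies (NRES) perturbs the parameters once and then unrolls a system from a fixed initial state. It is meant for chaotic systems, but its variance analysis assumes that loss differences are linear in the perturbation. We identify what such an unroll computes in the long run.

We consider bounded, smooth, time-homogeneous dynamics in any dimension, invertible or not, under two conditions on the orbit. First, its sensitivity to the parameters expands $k$-dimensional volume exponentially faster than the dynamics expand lower-dimensional volumes. Second, its limiting statistics contract the remaining directions. We prove that, for almost every such parameter, the time averages converge to those of an ergodic *physical* measure with exactly $k$ positive Lyapunov exponents and all others negative. The sensitivity volume grows at the sum of the positive exponents. The two conditions are also necessary for this conclusion.

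As a consequence, NRES without hysteresis estimates the gradient of the smoothed physical loss, up to an error controlled by the Gaussian mass of the parameters not covered. The main tool is an elementary, almost-everywhere version of Yomdin's reparametrization lemma.

## 1 Introduction

Automatic differentiation (AD) through a long chaotic unroll produces exponentially large gradients [4]. Evolution strategies (ES) avoid them by averaging the loss over Gaussian perturbations of the parameters. Persistent ES [2] draws a new perturbation in each truncation window. Li et al. [1] and, concurrently, Vicol et al. [3] proposed drawing only one per episode. Li et al. call this NRES. They prove that it has the least variance in a class of estimators when antithetic loss differences are linear in the perturbation.

Linearity excludes the chaotic losses that motivate the method, so a basic question remains: *what does NRES optimize when the gradients explode?* The hoped-for answer is the long-run loss seen from random initial states. Indeed, the Lorenz experiment of [1] trains from one initial state and tests on random ones. But NRES injects no randomness after the first step. Ergodic theory describes almost every initial state of a fixed system, whereas NRES observes one initial state in each of a continuum of systems. That state could be exceptional for all of them.

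We rule this out when the parameters excite all unstable directions and the other directions contract. Our contributions, for bounded smooth time-homogeneous dynamics, are the following.

- We characterize, up to a null set, the parameters for which a fixed initial state follows a hyperbolic physical measure and its sensitivity grows at the full rate (Theorem 3). The state dimension and the number of unstable directions are arbitrary, and critical points are allowed.
- We show that, under the excitation condition alone, the orbit almost always accumulates on a $k$-dimensional disk of states with common chaotic statistics (Theorem 5).
- We deduce a long-horizon guarantee for NRES without hysteresis, and a separation from offline ES, with no linearity assumption (Corollary 6).

The closest earlier result in general dimension is that of Ben Ovadia and Burguet [6], which treats one diffeomorphism and a random initial state.

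## 2 Noise-Reuse under Chaos: Background and Related Work

**Problem setup.** The state $s_t\in\mathbb R^p$ evolves by $s_t=f_\theta(s_{t-1})=f(s_{t-1},\theta)$, with $\theta\in\mathbb R^d$. Throughout, $f$ is $C^\infty$, and $f$ and each of its derivatives are bounded when $\theta$ is bounded. Systems on a compact trapping region or a closed manifold take this form after an embedding and a cutoff. The initial state $s_0$ may be any smooth function of $\theta$; in NRES it is constant. AD computes the *sensitivity* $J_t=ds_t/d\theta$. For a continuous state loss with $|\ell|\le B$, the objective is
$$L_T(\theta)=\frac1T\sum_{t=1}^T\ell(s_t(\theta)).$$

**Evolution strategies.** Let the window length $W$ divide $T$. Draw $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I)$ and, independently, $\tau$ uniform on $\{0,W,\dots,T-W\}$. Then
$$\mathrm{NRES}(\theta)=\frac{\boldsymbol\epsilon}{2\sigma^2W}\sum_{i=1}^W\big[\ell(s_{\tau+i}(\theta+\boldsymbol\epsilon))-\ell(s_{\tau+i}(\theta-\boldsymbol\epsilon))\big].$$
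FullES is the case $W=T$. Both have mean $\nabla\,\mathbb E L_T(\theta+\boldsymbol\epsilon)$. As in the analysis of [1], $\theta$ is held fixed during an episode, so there is no hysteresis.

**Physical measures.** A state $s$ is *typical* for $\mu$ if its empirical measures $\frac1n\sum_{t<n}\delta_{f_\theta^t(s)}$ converge weakly to $\mu$. The measure $\mu$ is *physical* if its typical states have positive Lebesgue measure.

**Lyapunov exponents.** Write $\mathrm{sv}_1\ge\mathrm{sv}_2\ge\cdots$ for singular values and $\|\wedge^kA\|=\mathrm{sv}_1(A)\cdots\mathrm{sv}_k(A)$, with $\|\wedge^0A\|=1$. The exponents $\lambda_i(s)=\lim_t\frac1t\log\mathrm{sv}_i(Df^t_\theta(s))$ exist almost everywhere for every invariant measure. We set $\lambda_{p+1}=-\infty$.

## 3 Exploding Sensitivities Give Physical Statistics

Fix $1\le k\le\min(p,d)$. The largest expansion of volumes of dimension below $k$ over $q$ steps is
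$$V_q(s)=\max_{0\le i<k}\|\wedge^iDf_\theta^q(s)\|.$$

**Assumption 1** (on a parameter $\theta$).

**(A) Excitation.** For some $q\ge1$,
$$\limsup_{n\to\infty}\frac1n\Big[\log\|\wedge^kJ_n\|-\frac1q\sum_{t<n}\log V_q(s_t)\Big]>0.$$

**(B) Transverse contraction.** For every limit point $\nu$ of the empirical measures of $s_0$, and $\nu$-almost every $s$, if $\lambda_k(s)>0$ then $\lambda_{k+1}(s)<0$.

**Remark 2.** Condition (A) adapts the $k$-th exponent of [6] to parameter sensitivities. For $k=1$ it says only that $\|J_n\|$ grows exponentially along a subsequence. Condition (B) is automatic if $k=p$, or if $f_\theta$ does not expand $(k+1)$-dimensional volume. Neither condition assumes that an average converges or that a physical measure exists.

Proofs are in the appendix.

**Theorem 3.** *For Lebesgue-almost every $\theta$ satisfying Assumption 1, the state $s_0$ is typical for an ergodic physical measure $\mu_\theta$ of $f_\theta$. Its exponents satisfy $\lambda_k>0>\lambda_{k+1}$, and*
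$$\lim_{n\to\infty}\frac1n\log\|\wedge^kJ_n\|=\lambda_1+\dots+\lambda_k.$$
*Conversely, every $\theta$ with these properties satisfies Assumption 1.*

**Remark 4.** For a simple example, take $f_\theta(s)=g(s)+\theta$ on the $p$-torus, with $\mathrm{sv}_p(Dg)\ge3$ and constant $s_0$. From $J_{t+1}=Dg\,J_t+I$ one gets Assumption 1 with $k=p$ and $q=1$, for every $\theta$.

The case $g(s)=3s$, $s_0=0$ on the circle shows that a null set must be excluded, since rational $\theta$ lead to repelling cycles. Condition (B) cannot be dropped either. The product of this circle map with Bowen's example of divergent time averages [17] satisfies (A), but its averages diverge.

Without (B), the following still holds.

**Theorem 5.** *For almost every $\theta$ satisfying (A), the set of limit points of $(s_t)$ contains an embedded $C^2$ disk of dimension $k$. Almost every point of this disk is typical for one ergodic measure, which has $\lambda_k>0$.*

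**How the proof works.** There are three steps.

1. We cut parameter space into nested tiles whose images have bounded derivatives. Condition (A) forces these images to be wide in all $k$ directions at a positive fraction of times.
2. A limit of wide images is a *reference disk* for the fixed map $f_\theta$. On it, the probabilities of an atypical stretch of length about $2^j$ are summable in $j$.
3. If the true orbit first becomes atypical at time $N$, it does so as seen from a positive fraction of earlier times. At those times a tiny set of parameters maps onto a disk near the reference disk. Comparing the two disks bounds the chance of failure by the summable sequence of step 2.

## 4 What Noise-Reuse Evolution Strategies Estimates

**NRES estimates the gradient of the physical loss.** Let $\mathcal P$ be the set of parameters that satisfy Assumption 1 for some $k$, or whose orbit converges to an attracting cycle. In the second case $\mu_\theta$ is the uniform measure on the cycle. Define $\mathcal L(\theta)=\int\ell\,d\mu_\theta$ almost everywhere on $\mathcal P$, and $\mathcal L=0$ elsewhere. If one measure describes almost every initial state of $f_\theta$, then it must be $\mu_\theta$. In that case $\mathcal L(\theta)$ is the long-run test loss for any density of initial states.

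**Corollary 6.** *Fix $\theta$ and $\sigma$. Let $\pi=\Pr(\theta+\boldsymbol\epsilon\notin\mathcal P)$, and let $\bar g_T$ average $T/W$ independent NRES estimates without hysteresis. If $T/W\to\infty$, then*
$$\limsup_{T\to\infty}\ \mathbb E\big\|\bar g_T-\nabla\,\mathbb E\mathcal L(\theta+\boldsymbol\epsilon)\big\|^2\le\frac{B^2\pi}{\sigma^2}.$$
*If $\pi=0$, the total variance of one FullES estimate converges to a positive limit, unless $\mathcal L(\theta+\boldsymbol\epsilon)=\mathcal L(\theta-\boldsymbol\epsilon)$ almost surely.*

**NRES keeps its advantage over FullES.** Once the workers are initialized, $\bar g_T$ and one FullES estimate use the same number of unroll steps. When $\pi=0$, the first is consistent and the second generally is not. This is a long-horizon counterpart, for chaotic losses, of the variance comparison in [1].

## 5 Additional Related Work

**Typical points in families.** Typicality of a marked point for almost every parameter in a suitable set is known for quadratic and analytic unimodal families [7, 8]. It is also known for piecewise expanding interval maps under transversality conditions [9, 10]. These results concern one-dimensional states. Parameter sensitivities of rational maps are studied in [19].

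**Physical measures from exponents.** Viana [12] conjectured that nonzero exponents almost everywhere imply a physical measure. Burguet [5] proved this for smooth surface diffeomorphisms; see also [14]. Ben Ovadia and Burguet [6] treated diffeomorphisms in any dimension, with exponents defined as in (A). A recent counterexample [13] indicates that ordinary pointwise exponents do not suffice.

Taking $\theta$ to be the initial state in Theorem 3 recovers the physical-measure conclusion of [6, Theorem C] and extends it to non-invertible maps. That paper also proves the SRB property, which we do not address. For one fixed map, a disk that crosses typical stable manifolds contains typical points. This argument is unavailable for a disk of parameters, because each of its points follows a different map.

**Borrowed ideas.** Subdivision followed by Taylor approximation is due to Yomdin [11]. Counting times with wide images is from [5, 6], and nested tilings appear in [6]. Our good times are variants of hyperbolic times [15]. Lemma 12 is a finite-time form of Pesin's absolute continuity [16], and Lemma 9 is in the spirit of [18]. The new ingredients are the elementary Lemma 7, the summability on reference disks, and Proposition 13.

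## 6 Discussion, Limitations, and Future Work

Metz et al. [4] relate the smoothing of chaotic losses to the hypothesis that time averages behave well. Theorem 3 proves a form of this for a single reused perturbation. The exponential sensitivity that defeats AD is what allows one draw to randomize an infinite unroll.

**Limitations.** The results are asymptotic and give no rate in $T$. They require smooth, time-homogeneous dynamics. Theorem 3 excludes neutral directions and unstable directions that the parameters do not excite. In particular, we do not claim it for the Lorenz experiment of [1], which discretizes a flow.

**Future work.** Convergence under hysteresis is known for online methods on stable dynamics [20]. It would be valuable to allow $\theta$ to drift in the present setting.

# Appendix

## A Notation

For a linear map on a $k$-dimensional space, $\mathrm{Jac}$ is the product of its singular values and the *conorm* is the smallest one. Put
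$$F(\theta,s)=(\theta,f_\theta(s)),\qquad \zeta_t(\theta)=(\theta,s_t(\theta)).$$
A vector is *vertical* if its parameter component is zero. A *disk* is a $C^2$ embedding of a $k$-dimensional cube or ball, and $\mathrm{vol}$ is its $k$-dimensional volume. The statements are local in $\theta$, so all points below lie in a compact set.

Besides the classical ergodic, martingale and maximal theorems, we use three facts.

- **(F1)** A polynomial of degree at most $n$ with sup norm $1$ on $[0,1]^k$ has absolute value below $t$ on a set of measure at most $C_kt^{1/n}$ [21].
- **(F2)** For a bounded linear cocycle over a stationary process, the Lyapunov spectrum is the union, with multiplicity, of the spectra on a measurable invariant subbundle and on its quotient.
- **(F3)** A Borel subset of a product of Polish spaces has a universally measurable section over its projection (Jankov–von Neumann; see [22]).

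## B Theory and Proofs

### B.1 Reduction to $d=k$

By Cauchy–Binet, (A) holds for some choice of $k$ columns of $J_n$. The conclusions of Theorems 3 and 5 define analytic sets of parameters, and Assumption 1 defines a coanalytic set. All are measurable, so by Fubini we may freeze the other $d-k$ coordinates.

This loses only the upper bound on the growth of the full $\|\wedge^kJ_n\|$. Once $s_0$ is typical for $\mu_\theta$, subadditivity bounds that growth rate by $\inf_q\frac1q\int\log\|\wedge^kDF^q\|\,d\mu_\theta$. By (F2), this equals $\lambda_1+\dots+\lambda_k$. From now on $d=k$.

### B.2 Reparametrization almost everywhere

**Lemma 7.** *Fix $r\ge3$ and $\varepsilon_0\in(0,\frac12]$. There is $C=C(r,k,p,\varepsilon_0)$ with the following property. For every polynomial map $P:[0,1]^k\to\mathbb R^{k+p}$ of degree less than $r$, the cube is tiled, up to a null set, by the images of countably many embeddings $\varphi$ of $[0,1]^k$. Each has an integer level $l\ge0$, and:*

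1. *$\|D^i\varphi\|,\|D^i(P\circ\varphi)\|\le\varepsilon_0$ for $1\le i\le r$, and $\log|\det D\varphi|$ is $1$-Lipschitz;*
2. *$|\det D\varphi(u)|^{-1}\le2^{kl}\prod_{i\le k}\big(1+\mathrm{sv}_i(DP(\varphi(u)))\big)$;*
3. *the tiles of level greater than $l$ have total measure at most $C2^{-l/C}$.*

*Proof.* Let $\mathbf P(u)=(u,P(u))$. Among the $k\times k$ minors of $D\mathbf P$, let $\Delta$ have the largest sup norm, and put $\bar\Delta=\Delta/\|\Delta\|_\infty$. Let $Q$ consist of the corresponding $k$ coordinates of $\mathbf P$, so that $\det DQ=\Delta$.

By Cramer's rule, every entry of $D\mathbf P\,(DQ)^{-1}$ is zero or a signed minor divided by $\Delta$. It therefore has the form $R/\bar\Delta$, where $R$ is a polynomial of degree at most $kr$ and sup norm at most $1$. The coefficients of $R$ and $\bar\Delta$ are thus bounded.

The first $k$ rows of this matrix give the derivative of any local inverse $\iota$ of $Q$. So differentiation in the coordinates $Q$ is a combination of the $\partial/\partial u_j$ with coefficients of the same form. By induction,
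$$\|D^i(\mathbf P\circ\iota)\|\le C|\bar\Delta|^{-(2i-1)},\qquad\|D\log|\Delta\circ\iota|\|\le C|\bar\Delta|^{-2}.\tag{1}$$

Suppose $|\bar\Delta(u)|\ge t$ and $u$ is at distance at least $t$ from the boundary. While $|\bar\Delta|\ge t/2$, the inverse moves at speed at most $C/t$, and $\bar\Delta$ is $C$-Lipschitz. Lifting rays therefore extends $\iota$ to the ball of radius $t^2/C$ about $Q(u)$, with $|\bar\Delta\circ\iota|\ge t/2$. Restrict $\iota$ to a dyadic cube of side $2^{-l}$ containing $Q(u)$, and rescale that cube to $[0,1]^k$. By (1), the resulting map satisfies item 1 whenever $2^{-l}\le t^2/C'$.

Consider all inverse branches over dyadic cubes of side $2^{-l}\le1$ that satisfy item 1 after rescaling. By uniqueness of lifts, the interiors of their images are nested or disjoint. Keep the maximal ones. The previous paragraph and (F1) give item 3 and the covering. Item 2 follows from $|\det D\varphi|=2^{-kl}/|\Delta|$ and $|\Delta|\le\mathrm{Jac}\,D\mathbf P$. ∎

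### B.3 Wide images occur with positive frequency

By countable additivity, we may assume that the limsup in (A) exceeds a fixed $\chi>0$ for a fixed $q_0$. Since $V_q$ is submultiplicative, the same holds for every multiple $q$ of $q_0$. Averaging over residues modulo $q$ gives some $j<q$ with
$$\limsup_n\frac1n\Big[\log\mathrm{Jac}\,D\zeta_{j+nq}-\sum_{i<n}\log V_q(s_{j+iq})\Big]\ge q\chi.\tag{2}$$
We may also assume that $j$ is fixed.

Let $\Lambda\ge2$ bound $\|DF\|$, and choose $r\ge3$ with $(k/r)\log\Lambda<\chi/4$. Constants $C_r$ will not depend on $q$. Call a map $\gamma$ on $[0,1]^k$ *small* if $\|D^i\gamma\|\le\delta_0$ for $1\le i\le r$. By the chain rule, we can choose $\delta_0=\delta_0(q,r)\le1$ so that small maps satisfy $\|D^i(F^q\circ\gamma)\|\le2\Lambda^q\delta_0$.

**One step.** Given a small $\gamma$, cut its domain into $n_0^k$ equal cubes, where $n_0=\lceil(2\Lambda^q)^{1/r}\rceil$. Let $\beta$ parametrize one of them affinely. Then $H=\delta_0^{-1}F^q\circ\gamma\circ\beta$ has $\|D^rH\|\le1$. It is within $C_r$, in $C^r$ norm, of its Taylor polynomial $P$ of degree $r-1$. Apply Lemma 7 to $P$, with $\varepsilon_0$ small in terms of $r,k,p$. Every map $F^q\circ\gamma\circ\beta\circ\varphi$ is then small again.

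**Iteration.** Tile parameter space by cubes with affine parametrizations $\alpha_0$. Take them so fine that $\zeta_j\circ\alpha_0$ is small and $\Lambda^q\|D\alpha_0\|\le\delta_0$. Now repeat the step above. Almost every $\theta$ determines maps $\phi_n$ of the form $\beta\circ\varphi$, levels $l_n$, and
$$\alpha_n=\alpha_{n-1}\circ\phi_n,\qquad\Gamma_n=\zeta_{j+nq}\circ\alpha_n,\qquad u_n=\alpha_n^{-1}(\theta).$$
Each $\Gamma_n$ is small, and $\|D\phi_n\|\le\frac12$.

Take $\theta$ uniform in an initial cube, and let $\mathcal F_n$ be generated by the tiles $\alpha_n([0,1]^k)$. Given $\mathcal F_n$, the point $u_n$ has density $\rho_n\propto|\det D\alpha_n|$. By induction, $\log\rho_n$ is $2$-Lipschitz.

Call $n$ *wide* if $\mathrm{sv}_k(D\Gamma_n(u_n))\ge\delta_0\Lambda^{-q}$.

**Lemma 8.** *If $q$ is large, wide times have positive upper density for almost every $\theta$ satisfying (2).*

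*Proof.* Given $\mathcal F_n$, the level $l_{n+1}$ has an exponential tail with constants independent of $q$. The martingale strong law gives $\limsup\frac1n\sum_{i\le n}l_i\le C_r$ almost surely.

The parameter component of $\Gamma_n$ is $\alpha_n$, and it contributes at most $1$ to $\|DH\|$. Hence, at the point corresponding to $\theta$,
$$\mathrm{sv}_i(DP)\le\mathrm{sv}_i(Df_\theta^q(s_{j+nq}))+C_r.$$
If $n$ is not wide, also $\mathrm{sv}_k(DP)\le C_r$. By Lemma 7(2),
$$-\log|\det D\phi_{n+1}(u_{n+1})|\le\log V_q(s_{j+nq})+\tfrac14q\chi+C_r(1+l_{n+1})+q\log\Lambda\cdot\mathbf 1_{n\text{ wide}}.$$
Sum this inequality, and use $\mathrm{Jac}\,D\zeta_{j+nq}\cdot|\det D\alpha_n|=\mathrm{Jac}\,D\Gamma_n\le1$. If wide times had density zero, (2) would give $q\chi\le q\chi/4+C_r$. This is false for large $q$. ∎

From now on, write $F$ for $F^q$, $f$ for $f^q$, and $\zeta_n$ for $\zeta_{j+nq}$. Condition (B) is inherited, because a limit measure along the progression is at most $q$ times a limit measure of the full orbit. Section B.7 returns to the original time scale. The letters $q$ and $j$ are free again.

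### B.4 Reference disks

Fix $q\ge1$ and $\kappa\ge1$, and put $G=F^q$. For a point $z$ and a $k$-plane $E$ on which $DG(z)$ is injective, define the *record*
$$x=(z,E,E',a,b),\qquad E'=DG(z)E,$$
where $e^a$ and $e^b$ are the Jacobian and the conorm of $DG(z)|_E$. We use the following perturbation bound.

**(P)** Moving $(z,E)$ by $t\le e^b/C$ changes the record by at most $Cte^{-b}$.

Compose $DG(z)$ with the projection onto $E'^\perp$. Let $e^c$ be the norm of this map on vertical vectors, and $e^{\tilde c}$ its norm on all vectors. The *defect*
$$\psi=(10\kappa-b)^++(10\kappa+c)^++(\tilde c-\kappa)^+$$
is a Lipschitz function of the record.

Iterating $(z,E)$ gives records $x_0,x_1,\dots$. For a point of a disk, we start from its tangent plane. Given a measure $\hat\mu$ on records, let $\mathrm{err}(n,N)$ be the Wasserstein-1 distance between $\hat\mu$ and the empirical measure of $x_n,\dots,x_{N-1}$. It is $\infty$ if a record is undefined. Convergence of measures on records always refers to this distance.

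A **reference** at $\theta$ consists of $q$, a rational $\kappa\ge1$, a disk $U\subset\{\theta\}\times\mathbb R^p$, an interior point and its tangent plane $x_*=(z_*,E_*)$, and an invariant ergodic measure $\hat\mu$ on records with finite first moment. We require four properties.

- **(R1)** $\int\psi\,d\hat\mu\le\kappa/100$. The state marginal of $\hat\mu$ has exponents $\lambda_k>0>\lambda_{k+1}$ for $f_\theta^q$, and $\int a\,d\hat\mu=\lambda_1+\dots+\lambda_k$.
- **(R2)** For every $\eta>0$, $\sum_je_j(\theta,\eta)<\infty$, where
$$e_j(\theta,\eta)=\mathrm{vol}\{y\in U:\ \mathrm{err}(0,m)>\eta\text{ for some }m\in[2^{j-2},2^{j+1}]\}.$$
- **(R3)** For every $\delta>0$, $\inf_L\hat\mu(O_{\delta,L})>0$. Here $O_{\delta,L}$ is the open set where $x_0,\dots,x_{2L-1}$ are defined, $(z_L,E_L)$ is at distance less than $\delta/2$ from $x_*$, and $\psi$ averages less than $\kappa/10$ on $[L-i,L)$ and $[L,L+i)$ for all $1\le i\le L$.
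- **(R4)** For some dyadic cube $I$, the rescaled maps $\Gamma_n|_I$ of $\theta$ converge to $U$ in $C^2$ along a subsequence.

**Lemma 9.** *Let $(\xi_n)_{n\in\mathbb Z}$ be stationary and integrable, and put $Z_n=\sup_{l\le n}\sum_{l\le i<n}\xi_i$. For all $A,\eta>0$,*
$$\sum_j\Pr\Big(Z_0\le A,\ \max_{m\le2^{j+1}}\sum_{0\le i<m}\xi_i\ge\eta2^j\Big)<\infty.$$

*Proof.* Call $n$ a visit if $Z_n\le A$. For a visit, let $H_n$ sum $|\xi_i|$ from $n$ until just before the next visit. Otherwise put $H_n=0$. By stationarity, $\mathbb EH_0\le\mathbb E|\xi_0|$.

On the event in question, $Z_m\ge\eta2^j$ for some $m\le2^{j+1}$. The last visit $n\in[0,m]$ then has $H_n\ge\eta2^j-A$. So the probability is at most $(2^{j+1}+1)\Pr(H_0\ge\eta2^j-A)$, which is summable. ∎

**Lemma 10.** *Almost every $\theta$ under consideration that satisfies (B) has a reference.*

*Proof.* **Step 1: a stationary limit.** The variables $Y_n=(\Gamma_n,\phi_n,\rho_n)$ lie in a compact subset of $C^2\times C^1\times C^0$. For continuous $h$ and Lipschitz $g$, put
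$$X_n=h(Y_{n-i},\dots,Y_n)\Big(g(u_n)-\int g\rho_n\Big).$$
Then $\mathbb E[X_n|\mathcal F_n]=0$, and $X_n$ varies by $O(2^{-m})$ on each tile of $\mathcal F_{n+m}$. Thus $\mathbb EX_nX_{n+m}=O(2^{-m})$, and the averages of $X_n$ tend to zero almost surely.

Fix $\theta$ for which this holds for a countable dense family of tests, and for which Lemma 8 holds. Take a limit of the empirical distributions of the shifts of $(Y_n,u_n)$, along a subsequence on which wide times have positive density. This gives a two-sided stationary process, denoted by the same letters, with these properties:

- $\Gamma_n=F\circ\Gamma_{n-1}\circ\phi_n$, $u_{n-1}=\phi_n(u_n)$ and $\|D\phi_n\|\le\frac12$;
- $\Gamma_n$ takes values in $\{\theta\}\times\mathbb R^p$, and its first two derivatives are bounded by $\delta_0$;
- the state of $z_0=\Gamma_0(u_0)$ is distributed as a limit of the orbit's empirical measures;
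- given the *past* $(Y_n)_{n\le0}$, the point $u_0$ has density $\rho_0$;
- time $0$ is wide with positive probability, since wideness is a closed condition.

**Step 2: expansion.** Let $v_n=\log\mathrm{Jac}\,D\Gamma_n(u_n)$. The events $\{v_n>-\infty\}$ decrease with $n$ and have equal probability. So they coincide almost surely with an invariant event $\mathcal N$ of positive probability. We work on $\mathcal N$, and let $E_n$ be the range of $D\Gamma_n(u_n)$. Then
$$v_{n+1}-v_n\le\log\mathrm{Jac}(DF|_{E_n})\le C.$$
Birkhoff's theorem applies to increments that are bounded above, and $v_n/n\to0$ in probability. Hence the increments are integrable, and $v_n/n\to0$ almost surely as $n\to\pm\infty$. It follows that $a$ is integrable for every $q$. So is $b$, because $a-C\le b\le C$.

Next, $\Gamma_0=F^n\circ\Gamma_{-n}\circ\phi_{-n+1}\circ\dots\circ\phi_0$. So $DF^n|_{E_{-n}}$ has conorm at least $2^n\,\mathrm{sv}_k(D\Gamma_0(u_0))$. All $k$ exponents on the bundle $E_n$ are therefore at least $\log2$.

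**Step 3: summability.** Fix any $q$, and let $x_n$ be the record at time $qn$. Almost surely on $\mathcal N$, the forward and backward empirical measures of $(x_n)$ converge to the same random ergodic measure $\hat\mu$.

Given the past, each $x_n$ is a function $x_n(u)$ of $u=u_0$. Changing $u$ moves $u_{-n}$ by $O(2^{-n})$. Both $\mathrm{sv}_k(D\Gamma_{-n}(u_{-n}))$ and the conorm at time $-n$ are at least $e^{-o(n)}$. By (P), the oscillation of $x_{-n}(\cdot)$ tends to zero.

Almost surely on $\mathcal N$, then, $u_0$ is interior to a dyadic cube $I$ for which the following event $\mathcal D_I$ holds:

> $\Gamma_0|_I$ is an embedding, the oscillation of $x_{-n}(\cdot)$ on $I$ tends to zero, and the backward empirical measures converge.

The event $\mathcal D_I$ and the backward limit depend only on the past. On $\mathcal D_I\cap\{u_0\in I\}$, almost surely $\mathcal N$ holds and this limit is $\hat\mu$.

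For a Lipschitz $g$ and $\eta>0$, put $\xi_n=\pm(g(x_n)-\int g\,d\hat\mu)-\eta$. On $\mathcal D_I$, compute $Z_0(u)$ from the records $x_{-n}(u)$ and the backward limit. Each $x_{-n}(\cdot)$ is continuous on $I$, and the backward averages of $\xi$ tend to $-\eta$ uniformly. Hence $\sup_{u\in I}Z_0(u)<\infty$.

Apply Lemma 9 and condition on the past, within the event $\mathcal D_I\cap\{\sup_IZ_0\le A\}$. Recall that $\rho_0$ is bounded below, and let $A\to\infty$. Almost surely on $\mathcal D_I$ we obtain
$$\sum_j\Big|\Big\{u\in I:\ \Big|\frac1m\sum_{i<m}g(x_i(u))-\int g\,d\hat\mu\Big|>2\eta\text{ for some }m\in[2^{j-2},2^{j+1}]\Big\}\Big|<\infty.$$
A countable family of Lipschitz functions generates the Wasserstein topology. So every ball about $\hat\mu$ contains a neighborhood defined by finitely many of them. This proves (R2) for $U=\Gamma_0|_I$. Property (R4) holds by construction.

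**Step 4: choice of $q$.** By Step 2 and (B), $\lambda_{k+1}<0$ on $\mathcal N$. Choose a rational $\kappa_0>0$ such that $10\kappa_0<\min(\log2,-\lambda_{k+1})$ on an invariant event of positive probability. Restrict to that event and put $\kappa=\kappa_0q$.

By (F2), $E_n$ carries the top $k$ exponents, $c/q\to\lambda_{k+1}$, and $\tilde c/q\to0$. With Step 2, this gives $\psi/q\to0$ in probability. The last two terms of $\psi/q$ are bounded. The first is uniformly integrable, because conorms are supermultiplicative and the one-step $b$ is integrable. Hence $\mathbb E\psi/\kappa\to0$.

Let $\mathcal G$ be the event that all forward and backward averages of $\psi$ from time $0$ are at most $\kappa/100$. For large $q$, the maximal inequality gives $\Pr(\mathcal G)>0$. Choose a typical sample in $\mathcal G$ and put $x_*=(z_0,E_0)$. Then (R1) holds.

In the ergodic component of this sample, the event that $\mathcal G$ holds and $(z_0,E_0)$ lies in any given neighborhood of $x_*$ has positive probability. By stationarity, that probability bounds $\hat\mu(O_{\delta,L})$ from below for all $L$. This is (R3). ∎

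**Proof of Theorem 5.** Steps 1–3 do not use (B). Take $q=1$. By (R2) and Borel–Cantelli, almost every point of $U$ is typical for the state marginal of $\hat\mu$. This measure has $\lambda_k>0$ by Step 2. The point $\Gamma_0(u_0)$ is almost surely a limit point of the orbit. Since $\rho_0>0$ and limit sets are closed, so is every point of $U$. Averaging the measure over the iterate taken in B.3 gives the statement for the original map. ∎

### B.5 Two finite-time estimates

Fix a reference with disk $U_*$. Constants $C$ may now depend on it, and $M$ bounds the first two derivatives of $G$.

A time $n$ is *backward good* if $\sum_{i\le l<n}\psi_l\le\kappa(n-i)/10$ for all $0\le i<n$. It is *forward good for $m$ steps* if $\sum_{n\le l<n+i}\psi_l\le\kappa i/10$ for all $i\le m$.

**Lemma 11.** *Let $\gamma$ be a disk that is $C^2$-close to $U_*$, and let $u$ lie in a fixed compact subset of $(0,1)^k$. Let $\delta_1$ be small, and let $n$ be large and backward good for $u$. Consider the ball of radius $\delta_1$ about $u$ in the length metric induced by $G^n\circ\gamma$. On this ball:*

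- *$D(G^n\circ\gamma)$ has conorm at least $e^{9\kappa n}/C$;*
- *its Jacobian varies by a factor of at most $2$;*
- *the image has curvature at most $C$.*

*In particular, part of the ball maps diffeomorphically onto a graph $S$ of slope at most $C\delta_1$ over the ball of radius $\delta_1/2$ in $z_n+E_n$.*

*Proof.* Follow a path from $u$ whose image at time $n$ has length at most $\delta_1$. Stop if some $\psi_i$ with $i<n$ has changed by $\kappa/10$. Until then, $\sum_{i\le l<n}\psi_l\le\kappa(n-i)/5$ along the path. So its image at time $i$ has length at most $\delta_1e^{-9.8\kappa(n-i)}$. In particular, it does not reach the boundary of the cube.

The second fundamental form at time $i+1$, evaluated on $(DGv,DGw)$, is the normal part of $DG\,\mathrm{II}_i(v,w)+D^2G(v,w)$. Hence
$$\|\mathrm{II}_{i+1}\|\le e^{-2b_i}\big(e^{\tilde c_i}\|\mathrm{II}_i\|+M\big)\le e^{-19\kappa+2\psi_i}\big(\|\mathrm{II}_i\|+M\big).$$
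Summing gives $\|\mathrm{II}_i\|\le Ce^{0.4\kappa(n-i)}$.

Thus $(z_i,E_i)$ moves by at most $C\delta_1e^{-9\kappa(n-i)}$. By (P), the record $x_i$ moves by at most $C\delta_1e^{-8\kappa(n-i)}$. For small $\delta_1$ the path never stops, and $\sum_{i<n}a_i$ varies by $O(\delta_1)$. The three bounds follow. The graph is obtained by lifting rays of $E_n$, using the curvature bound. ∎

**Lemma 12.** *Let $\delta$ be small, $m\ge1$ and $\omega=\delta^2e^{-4\kappa m}$. Let $U\subset\{\theta'\}\times\mathbb R^p$ be within $\delta$ of $U_*$ in $C^2$. Let $S$ be a graph over a ball in one of its tangent planes, and assume that:*

- *its points, with their tangent planes, are within $\delta$ of $x_*$;*
- *its parameter components are within $\omega$ of $\theta'$;*
- *its unit tangent vectors and unit chords have parameter components at most $\omega$.*

*Let $S_m$ be the set of its points that are forward good for $m$ steps. Each $y\in S_m$ has a set $U(y)\subset U$ of companions with two properties.*

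1. *For a companion, $(z_i,E_i)$ is within $e^{-2\kappa i}$ of that of $y$ for $i\le m$. The same holds for the records when $i<m$.*
2. *Every measurable $X\subset S_m$ has a finite subset $X_0$ with $\mathrm{vol}\,X\le C\,\mathrm{vol}\bigcup_{y\in X_0}U(y)$.*

*Proof.* Replace $U$ by its local piece over the ball of radius $\delta^{1/2}$ in $z_*+E_*$. Fix $y\in S_m$, with orbit $(z_i,E_i)$. Put
$$A_i=DG(z_i),\qquad\Psi_i=\sum_{l<i}\psi_l\le\kappa i/10,\qquad\bar r=\delta e^{-3.5\kappa m}.$$
For $\lambda=1,2$, define the tube
$$T_\lambda(y)=\{y':\ |G^iy'-z_i|\le2\lambda\delta^{3/4}e^{-3\kappa i}\text{ for }i\le m,\quad|G^my'-z_m|\le4\lambda\bar r\}.$$
Set $U(y)=U\cap T_1(y)$. The map $DG^i$ expands $E_0$ and preserves parameter components. So unit vectors of every $E_i$ have parameter component at most $\omega$.

**Cones.** Take a tangent vector or a chord of $S$, or of $U$, with its base points in $T_2(y)$. Its slope over $E_0$ is at most $\varepsilon=C\delta^{1/2}$. It evolves by matrices that are within $\varepsilon e^{-3\kappa i}$ of $A_i$ and preserve its parameter component. Write it at time $i$ as $v_i+w_i\in E_i\oplus E_i^\perp$, and put $t_i=|w_i|/|v_i|$. We claim that
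$$t_i\le\varepsilon e^{-3\kappa i+\Psi_i},\qquad|v_{i+1}|\ge\tfrac12e^{b_i}|v_i|.$$

Assume the first bound up to time $i$. Since $e^{b_i}\ge e^{-\kappa i/10}$,
$$|v_{i+1}|\ge(e^{b_i}-Mt_i-2\varepsilon e^{-3\kappa i})|v_i|\ge\tfrac12e^{b_i}|v_i|.$$
The same bound at earlier times gives $|v_i|\ge|v_0|$. So $w_i$ has parameter component at most $3\omega|v_i|$, and
$$t_{i+1}\le2e^{-b_i}\big(e^{c_i}t_i+3M\omega+2\varepsilon e^{-3\kappa i}\big)\le2e^{\psi_i}\big(e^{-20\kappa}t_i+3e^{-10\kappa}\varepsilon e^{-3\kappa i}\big).$$
This closes the induction.

For tangent vectors, the claim and (P) show that planes and records differ from those of $y$ by at most $C\varepsilon e^{-2\kappa i}$. This gives item 1.

Let $\Pi(y')$ be the projection of $G^my'-z_m$ onto $E_m$. On $S\cap T_2(y)$ and on $U\cap T_2(y)$, the Jacobian of $\Pi$ is within a factor $2$ of $\mathcal J=\exp\sum_{i<m}a_i$. The claim for chords shows that $\Pi$ is injective on each of these sets. Therefore
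$$\mathrm{vol}(S\cap T_2(y))\le C\bar r^k/\mathcal J.\tag{3}$$

**Existence of companions.** We show that $\Pi(U(y))$ contains the ball of radius $\bar r$. Put
$$r_i=\delta^{3/4}e^{-3\kappa i-\Psi_i},\qquad h_i=3\delta e^{-4\kappa i+\Psi_i}\le3\delta^{1/4}r_i.$$
The disk $U$ contains a graph $w=g(v)$ over the ball of radius $r_0$ in $z_0+E_0$, with $|g|\le h_0$.

Let $\tilde G(\theta,s)=G(\theta',s)$. For $v\in E_i$ and $w\in E_i^\perp$ with $|v|\le r_i$ and $|w|\le h_i$, define
$$R_i(v,w)=\tilde G(z_i+v+w)-z_{i+1}-A_iv=A_iw^{\rm vert}+O(\omega+r_i^2).$$
Here $w^{\rm vert}$ is the vertical part of $w$. For small $\delta$, the components of $R_i$ in $E_{i+1}^\perp$ and $E_{i+1}$ satisfy
$$|R_i^\perp|\le e^{c_i}h_i+C(\omega+r_i^2)\le h_{i+1},\qquad|R_i^\parallel|\le Ch_{i+1}\le r_{i+1}.$$

Fix $v_m$ with $|v_m|\le\bar r\le r_m$, and consider the equations
$$w_0=g(v_0),\qquad w_{i+1}=R_i^\perp(v_i,w_i),\qquad v_i=(A_i|_{E_i})^{-1}\big(v_{i+1}-R_i^\parallel(v_i,w_i)\big).$$
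Since $2e^{-b_i}r_{i+1}\le r_i$, the right-hand sides map the product of the balls continuously into itself. Brouwer's theorem gives a solution. It is an orbit of $\tilde G$ starting on $U$, hence an orbit of $G$. It lies in $T_1(y)$, because $h_i\le r_i$ and $h_m\le3\bar r$. Therefore
$$\mathrm{vol}\,U(y)\ge\bar r^k/(C\mathcal J).\tag{4}$$

**Covering.** Choose a maximal $X_0\subset X$ whose sets $U(y)$ are disjoint. It is finite by (4). If $U(y')$ meets $U(y)$, then $y'\in T_2(y)$. So the tubes $T_2(y)$ with $y\in X_0$ cover $X$. Now (3) and (4) give item 2. ∎

### B.6 From reference disks to parameters

Call a compact parameter set $\mathcal K$, with a reference at each point, *uniform* if:

- $q$ and $\kappa$ are constant on $\mathcal K$;
- $U_\theta$ is continuous in $C^2$, and $\hat\mu_\theta$ is continuous;
- for each $\eta$, the series in (R2) converges uniformly on $\mathcal K$.

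**Proposition 13.** *Let $\mathcal K$ be uniform and $\theta_*\in\mathcal K$. There is $\varepsilon>0$ with the following property. Let $\gamma$ be within $\varepsilon$ of $U_{\theta_*}$ in $C^2$, with parameter component $\theta(u)$. Suppose that $\mathcal A=\{u\in[0,1]^k:\theta(u)\in\mathcal K\}$ has measure greater than $1-\varepsilon$. Then, for a set of $u\in\mathcal A$ of measure at least $\frac12$, the empirical measures of the records converge to $\hat\mu_{\theta(u)}$.*

*Proof.* A star denotes the reference at $\theta_*$. Errors are measured against $\hat\mu_{\theta(u)}$ unless stated otherwise. Fix $\delta$ as in Lemma 12, and then $\delta_1\ll\delta$ as in Lemma 11. Put $\beta=\inf_L\hat\mu_*(O_{\delta,L})>0$. All constants below are uniform in $\gamma$, and $\varepsilon$ is chosen last.

**Step 1: many good times.** We claim that there is $\eta\in(0,\frac14)$ with the following property. Suppose that $N$ is large and *calm*, meaning that $\mathrm{err}(0,n)\le\eta$ for all $n\in[N/2,N]$. Then at least $\beta N/16$ times $n\in[N/2,3N/4]$ are backward good, forward good for $N-n$ steps, and have $(z_n,E_n)$ within $\delta/2$ of $x_*$.

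Let $O'_L$ be the open set where the next $L$ records are defined and $\psi$ averages less than $\kappa/50$ over them. Put $\psi^\flat=\psi\,\mathbf 1_{(O'_L)^c}$. By (R1) and ergodicity, we can fix $L$ with $\int\psi^\flat d\hat\mu_*<\beta/2000$.

The function $\psi^\flat$ is upper semicontinuous and dominated by the Lipschitz function $\psi$. So for small $\eta$, every measure within $10\eta$ of $\hat\mu_*$ gives $\psi^\flat$ integral below $\beta/1280$. It also gives $O_{\delta,L}$ mass above $3\beta/4$.

Take $\varepsilon$ so small that $\hat\mu_{\theta(u)}$ is within $\eta/2$ of $\hat\mu_*$. For calm $N$, the empirical measures on $[0,N)$ and $[N/2,3N/4)$ are then within $10\eta$ of $\hat\mu_*$. Hence at least $\beta N/8$ times $n\in[N/2,3N/4]$ have $x_{n-L}\in O_{\delta,L}$. These times satisfy the goodness inequalities for all lengths up to $L$.

For longer intervals $I\subset[0,N)$, scan from the left, skipping $L$ steps whenever the current record is in $O'_L$. This gives
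$$\sum_I\psi\le\sum_I\psi^\flat+\kappa(|I|+L)/50.$$
So an interval longer than $L$ that violates goodness has $\psi^\flat$-average above $\kappa/20$. By the interval covering lemma, at most $80\sum_{i<N}\psi^\flat_i\le\beta N/16$ times are endpoints of such intervals. The claim follows.

**Step 2: the main estimate.** Fix $\eta'\le\eta$. Call $N$ *$\eta'$-exceptional* if it is calm and $\mathrm{err}(n,N+1)>\eta'$ for every $n\in[N/2,3N/4]$.

Let $\mathcal A^*$ consist of those $u\in\mathcal A$, in a fixed interior cube of measure $0.95$, such that $\mathcal A$ fills at least half of every dyadic cube containing $u$. For small $\varepsilon$, the dyadic maximal inequality gives $|\mathcal A^*|\ge0.9$. We claim that for all large $j$,
$$\big|\{u\in\mathcal A^*:\text{ some }N\in[2^j,2^{j+1})\text{ is }\eta'\text{-exceptional}\}\big|\le C_{\eta'}\int_{\mathcal A}e_j(\theta(u),\eta'/4)\,du.\tag{5}$$

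For $n\in[2^{j-1},2^{j+1}]$, call $u\in\mathcal A^*$ a *witness at $n$* if:

- $n$ is backward good, and $(z_n,E_n)$ is within $\delta/2$ of $x_*$;
- for some $m\in[2^{j-2},\min(n,2^j)]$, the time $n$ is forward good for $m$ steps and $\mathrm{err}(n,n+m+1)>\eta'$.

By Step 1, a point counted in (5) is a witness at $\beta2^j/16$ or more times. By Markov's inequality, it suffices to bound the measure of the witnesses at each fixed $n$ by the right side of (5).

**Step 3: freezing the parameter.** Partition $[0,1]^k$ into dyadic cubes $R$ of side comparable to $e^{-8\kappa n}$. For each $R$ meeting $\mathcal A^*$, choose $\theta'\in\theta(R\cap\mathcal A)$ with
$$e_j(\theta',\eta'/4)\le\frac2{|R|}\int_{R\cap\mathcal A}e_j(\theta(u),\eta'/4)\,du.\tag{6}$$
In this step and the next, errors are measured against $\hat\mu_{\theta'}$. By uniform continuity, witnesses in $R$ have error above $3\eta'/4$ when $j$ is large.

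Take a maximal $\delta_1/4$-separated set of witnesses in $R$, for the metric induced by $G^n\circ\gamma$. Lemma 11 gives a graph $S$ about each. These graphs cover all witnesses in $R$, and their preimages lie in $3R$.

On each $S$, the parameter is within $Ce^{-8\kappa n}$ of $\theta'$. Unit tangent vectors and unit chords have parameter components at most $Ce^{-9\kappa n}$. So Lemma 12 applies to $S$ and $U_{\theta'}$ for every $m\le n$. Step 4 will show that
$$\mathrm{vol}\{\text{images in }S\text{ of witnesses in }R\}\le C_{\eta'}\,e_j(\theta',\eta'/4).\tag{7}$$

The balls of radius $\delta_1/8$ about the chosen points are disjoint and lie in $3R$. By the Jacobian bound in Lemma 11, each has measure comparable to that of the preimage of its graph. So (7) bounds the measure of the witnesses in $R$ by $C_{\eta'}e_j(\theta',\eta'/4)|3R|$. Summing over $R$ with (6) gives (5).

**Step 4: proof of (7).** A union bound over $m$ would lose a factor $2^j$, so we spread the failure over $m$ with weights. Let $h$ be $0$ below $\eta'/2$, $1$ above $3\eta'/4$, and linear in between. For points of $S$ or $U_{\theta'}$, restart time at $0$ and put
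$$H_m=\max_{2^{j-2}\le i\le m}h(\mathrm{err}(0,i+1)),\qquad w_m=H_m-H_{m-1}\ge0.$$
An empty maximum is $0$, and $m$ ranges over $[2^{j-2},\min(n,2^j)]$.

The image of a witness satisfies $\sum_mw_m\mathbf 1_{S_m}\ge1$. Let $\Phi\subset U_{\theta'}$ be the set whose volume is $e_j(\theta',\eta'/4)$. On $U_{\theta'}$ we have $\sum_mw_m\le\mathbf 1_\Phi$.

Let $y'$ be a companion of $y\in S_m$. By Lemma 12(1), their values of $\mathrm{err}(0,i+1)$ differ by at most $C2^{-j}$ for $2^{j-2}\le i<m$. For $i=m$ there are two cases.

- If $b_m(y)\ge-\kappa m$, the same bound follows from (P).
- Otherwise both points have $b_m\le1-\kappa m$, counting an undefined record as $b_m=-\infty$. Testing against $(|b|-\kappa m/2)^+$ shows that both errors exceed $\kappa/3>\eta'$ for large $j$. Then $h$ equals $1$ at both, and $y'\in\Phi$.

In either case, $w_m(y)=0$ if $y'\notin\Phi$, and
$$w_m(y)\le w_m(y')+C_{\eta'}2^{-j}\mathbf 1_\Phi(y').$$
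Apply Lemma 12(2) to the superlevel sets of $w_m$ in $S_m$, and integrate over the level. This gives
$$\int_{S_m}w_m\le C\int_{U_{\theta'}}w_m+C_{\eta'}2^{-j}\,\mathrm{vol}\,\Phi.$$
Summing over at most $2^j$ values of $m$ proves (7).

**Step 5: conclusion.** If $N$ is calm and not $\eta'$-exceptional, then some $n\in[N/2,3N/4]$ satisfies
$$(N+1)\,\mathrm{err}(0,N+1)\le n\,\mathrm{err}(0,n)+(N+1-n)\eta'.\tag{8}$$

Choose a power of two $N_0$ so large that two things hold.

- The points of $\mathcal A^*$ with an $\eta$-exceptional $N\ge N_0$ have measure at most $0.1$. This follows from (5) and uniformity.
- On $U_*$, a compact set of $u$ of measure at least $0.9$ has error below $\eta/2$ against $\hat\mu_*$ at all times in $[N_0/2,N_0]$. This follows from (R2).

The second property involves finitely many steps, so it persists for $\gamma$ when $\varepsilon$ is small. Thus, on a subset of $\mathcal A^*$ of measure at least $0.7$, the time $N_0$ is calm and no $N\ge N_0$ is $\eta$-exceptional. By (8) with $\eta'=\eta$ and induction, every $N\ge N_0$ is calm there.

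For each rational $\eta'\le\eta$, (5) and Borel–Cantelli leave only finitely many $\eta'$-exceptional times, almost everywhere. Divide (8) by $N+1$ and take the limsup. Since $n\le3N/4$, we get $\limsup_N\mathrm{err}(0,N)\le\eta'$. Let $\eta'\to0$. ∎

### B.7 Proof of Theorem 3

**Convergence of records suffices.** Suppose that the records along the orbit of $(\zeta_n(\theta),\mathrm{range}\,D\zeta_n(\theta))$, for some $n$, equidistribute to the measure $\hat\mu$ of a reference at $\theta$. Then the states along an arithmetic progression of the original times equidistribute to its state marginal. So $s_0$ is typical for the average $\mu_\theta$ of that marginal over one period. This measure is ergodic, and (R1) gives $\lambda_k>0>\lambda_{k+1}$.

The averages of $a$ converge, so $\mathrm{Jac}\,D\zeta_t$ grows at rate $\lambda_1+\dots+\lambda_k$ along the progression. Since $\int b\,d\hat\mu>0$, the conorm of $D\zeta_t$ tends to infinity there. Both facts extend to all $t$, because each quantity increases by at most a bounded factor per step. A diverging conorm gives $\|\wedge^kJ_t\|/\mathrm{Jac}\,D\zeta_t\to1$, which proves the growth formula.

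**The measure is physical.** Apply Proposition 13 with $\mathcal K=\{\theta\}$ to every small vertical translate of $U_\theta$. On each translate, a set of $u$ of measure at least $\frac12$ is typical for $\mu_\theta$. By Fubini over the translations, the typical states have positive Lebesgue measure.

**Records converge almost everywhere.** The conditions defining a reference are Borel. By Lemma 10 and (F3), we can choose references measurably for almost every $\theta$ under consideration.

Suppose the conclusion fails on a set of positive measure. By the theorems of Lusin and Egorov, that set contains a uniform $\mathcal K$ of positive measure. The tiles shrink to points. So martingale convergence gives $\theta_*\in\mathcal K$ such that the fraction of its $n$-th tile occupied by $\mathcal K$ tends to $1$.

By (R4) and the bounds on $\rho_n$, the rescaled disk $\gamma=\Gamma_n|_I$ of $\theta_*$ satisfies the hypotheses of Proposition 13 for a suitable large $n$. Its parameter component is $\alpha_n$, which is a diffeomorphism onto its image. So the conclusion holds on a subset of $\mathcal K$ of positive measure. This is a contradiction.

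**Converse.** If the conclusion holds, $\mu_\theta$ is the only limit measure, which gives (B). Also $\frac1q\int\log V_q\,d\mu_\theta\to\lambda_1+\dots+\lambda_{k-1}$. So the expression in (A) tends to $\lambda_k>0$ as $q\to\infty$. ∎

### B.8 Proof of Corollary 6

By Theorem 3, $L_T\to\mathcal L$ almost everywhere on $\mathcal P$. Off $\mathcal P$ we have $|L_T-\mathcal L|\le B$. For a unit vector $v$, the bias of $\bar g_T$ in direction $v$ is
$$\sigma^{-2}\,\mathbb E\big[(L_T-\mathcal L)(\theta+\boldsymbol\epsilon)\,\langle\boldsymbol\epsilon,v\rangle\big].$$
By Cauchy–Schwarz, its square is at most $\sigma^{-2}\,\mathbb E(L_T-\mathcal L)^2(\theta+\boldsymbol\epsilon)$. By dominated convergence, this has limsup at most $B^2\pi/\sigma^2$. Since $\|\mathrm{NRES}\|\le B\|\boldsymbol\epsilon\|/\sigma^2$, the total variance of $\bar g_T$ is at most $B^2dW/(\sigma^2T)$, which tends to zero.

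If $\pi=0$, FullES converges in mean square to
$$\frac{\boldsymbol\epsilon}{2\sigma^2}\big[\mathcal L(\theta+\boldsymbol\epsilon)-\mathcal L(\theta-\boldsymbol\epsilon)\big].$$
This vector has norm at most $B\|\boldsymbol\epsilon\|/\sigma^2$, so it is almost surely constant only if it is almost surely zero. ∎
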